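\documentclass[pagesize]{scrartcl}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\ensuremath{{\mathcal A}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Multidimensional Burglar's Problem: Its Solution and Sharp Bounds for the Myopic Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gang of $m$ independent burglars with integrable gains has to retire at a common time. Christensen and Irle observed that this sum of monotone stopping problems need not be monotone. We solve it by a recursion over the subsets of the gang and find out how much the myopic rule can lose. Starting without loot, this rule earns at least $2^{1-m}$ of the optimal value, and at least $15/16$ for two identical burglars. From any starting position it earns at least $2/3$ if the risks of arrest are equal, and at least $4/5$ if the mean gains are equal as well. All four constants are best possible. For identical burglars who start without loot and escape with probability above $2/3$ per night, the total loss tends to zero as $m\to\infty$ if and only if the tail of the gains is $o(x^{-2})$.
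\end{abstract}

\section{Introduction}
In a monotone stopping problem it suffices to look one step ahead. The resulting myopic rule is easy to compute in any dimension, so one is tempted to use it also when monotonicity fails. One then needs to know the price of doing so.

A standard monotone problem is that of the burglar, who accumulates gains night after night and loses everything when he is caught; see \cite{Hag}, \cite{CRS} and \cite{Ferguson}. \cite{CI} studied when sums and products of monotone problems are monotone again. Their positive examples include the house-selling problem of \cite{BF}. Their counterexample for sums, in Subsection 4.2.1, is a gang of burglars who are caught independently. A gang that looks rich enough to retire may, after the arrest of its richest member, be poor enough to go on. They leave the example at this point, and we have not found a solution elsewhere.

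This paper asks what the gang should do, and how much it loses if it follows the myopic rule nevertheless. The worst fraction of the optimal value that this rule earns is as follows. In each line the infimum is taken over all escape probabilities and distributions of gains that the line allows.
\begin{center}
\begin{tabular}{llcc}
gang & start & infimum & Proposition\\ \hline
$m$ arbitrary burglars & without loot & $2^{1-m}$ & \ref{prop:general}\\
two identical burglars & without loot & $15/16$ & \ref{prop:two}\\
$m\ge2$, equal risks & any position & $2/3$ & \ref{prop:risks}\\
$m\ge2$, equal risks and mean gains & any position & $4/5$ & \ref{prop:equal}
\end{tabular}
\end{center}
Thus the loss of monotonicity can be exponentially expensive, but only if the risks differ. With equal risks, a rule that uses nothing but the mean gains is within a fixed factor of the optimum, however large the gang is. The last two bounds hold in particular for a start without loot, but we do not claim that they are sharp there.

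Some of our tools are familiar. Decomposing a stopping problem at successive jumps is standard for piecewise deterministic processes, see \cite{Gug}, and \cite{CI2} find an auxiliary monotone problem inside a non-monotone one by passing to ladder epochs. Rare large gains, which give our extremal examples, play the same role for prophet inequalities, see \cite{HK}. Less expectedly, the gang's problem turns out to be bounded by a version of the urn problem of \cite{Shepp} and \cite{Boyce}, and this bound cannot be improved.

In Section \ref{sec:sol} we solve the problem and establish the connection with the urn. The sharp bounds are proved in Section \ref{sec:loss}. Section \ref{sec:large} treats large gangs with a fixed distribution of gains. Section \ref{sec:ex} contains a closed-form solution and two of the extremal examples.

\section{The Sum Problem}\label{sec:sol}
\subsection{The setting and the Doob decomposition}
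For $i=1,\dots,m$ let $Z^i_1,Z^i_2,\dots$ be i.i.d.\ non-negative gains with mean $a_i\in(0,\infty)$. Let $\delta^i_1,\delta^i_2,\dots$ be i.i.d.\ Bernoulli variables with mean $p_i\in(0,1)$. All these variables are independent, and $(\A_n)_{n\ge0}$ is the filtration they generate. Put
\[q_i=1-p_i,\quad b_i=\frac{a_ip_i}{q_i},\quad S^i_n=Z^i_1+\dots+Z^i_n,\quad T_i=\inf\{n:\delta^i_n=0\}.\]
So $q_i$ is the risk of burglar $i$, $T_i$ is the night of his arrest, and $b_i=ES^i_{T_i-1}$. The burglars are called \emph{identical} if neither $p_i$ nor the law of $Z^i_1$ depends on $i$. We drop the index from quantities that do not depend on it.

A \emph{position} consists of a set $G\subseteq\{1,\dots,m\}$ of free members and their loot $s\in[0,\infty)^G$. The \emph{start without loot} is $G=\{1,\dots,m\}$, $s=0$. With $G_n=\{i\in G:T_i>n\}$, the payoff is
\[X_n=\sum_{i\in G_n}(s_i+S^i_n),\quad n\ge0,\qquad X_\infty=0.\]
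The increments of the predictable part in its Doob decomposition are
\[Y_n=E(X_{n+1}|\A_n)-X_n=\sum_{i\in G}Y^i_n,\qquad Y^i_n=q_i(b_i-s_i-S^i_n)1_{\{T_i>n\}}.\]
Both $\sum_nX_n$ and $\sum_n|Y_n|$ are integrable, so every stopping time satisfies
\begin{equation}\label{eq:doob}
EX_\tau=X_0+E\sum_{n<\tau}Y_n.
\end{equation}
The myopic rule is $\tau^*=\inf\{n\ge0:Y_n\le0\}$. We compare
\[J=EX_{\tau^*}\quad\mbox{and}\quad V=\sup_\tau EX_\tau=X_0+W_G(s),\quad\mbox{where }W_G(s)=\sup_\tau E\sum_{n<\tau}Y_n.\]
Clearly $0\le W_G\le\sum_{i\in G}b_i$. As a supremum of non-increasing affine functions of $s$, $W_G$ is non-increasing and convex.

Write $W_n=W_{G_n}(s+S_n)$, where vectors are always restricted to the relevant set of members. By general theory, see \cite{CRS}, $X_n+W_n$ is the Snell envelope,
\begin{equation}\label{eq:bellman}
W_n=\big(Y_n+E(W_{n+1}|\A_n)\big)^+,
\end{equation}
and $\inf\{n:W_n=0\}$ is optimal. This time is at least $\tau^*$, because $W_n\ge Y_n$. The Snell envelope is a martingale up to it, whence
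\begin{equation}\label{eq:loss}
V-J=EW_{\tau^*}.
\end{equation}

We shall also use a well-known property of geometric sums, cf.\ \cite{Brown}.
\begin{proposition}\label{prop:geom}
Let $(R_n)$ be a random walk with $R_0=0$ and non-negative integrable steps. Let $K$ be independent of it with $P(K\ge n)=\rho^n$, $0<\rho<1$, and put $R=R_K$. For $x>0$ and non-increasing $f\ge0$,
\[P(R\ge x)\le\frac{ER}{x+ER},\qquad E(f(R);R\ge x)\le P(R\ge x)\,Ef(x+R).\]
\end{proposition}
\begin{proof}
Let $\sigma=\inf\{n:R_n\ge x\}$, so that $\{R\ge x\}=\{\sigma\le K\}$. Given this event and $R_\sigma$, the variable $R-R_\sigma$ has the law of $R$. This gives the second inequality, and also $ER\ge(x+ER)P(R\ge x)$.
\end{proof}

\subsection{The optimal rule}
Although the problem is not monotone, it is so between two arrests. For $G\ne\emptyset$ let $p_G=\prod_{i\in G}p_i$ and
\begin{equation}\label{eq:H}
H_G(s)=\sum_{i\in G}q_i(b_i-s_i)+\sum_{B\subsetneq G}\Big(\prod_{i\in B}p_i\prod_{i\in G\setminus B}q_i\Big)EW_B(s+S_1),
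\end{equation}
where $W_\emptyset=0$. Only smaller gangs enter this expression.

\begin{proposition}\label{prop:sol}
For every $G\ne\emptyset$,
\begin{equation}\label{eq:W}
W_G(s)=\sum_{n\ge0}p_G^n\,E\,H_G(s+S_n)^+.
\end{equation}
It is optimal to stop as soon as $H_{G_n}(s+S_n)\le0$ or $G_n=\emptyset$. The stopping set $\{H_G\le0\}$ is convex and is contained in the myopic half-space.
\end{proposition}
\begin{proof}
By \eqref{eq:bellman}, $W_G$ is a bounded solution of
\[F(s)=\big(H_G(s)+p_GEF(s+S_1)\big)^+.\]
There is only one bounded solution, since $p_G<1$. The right-hand side $F$ of \eqref{eq:W} is bounded and satisfies $F(s)=H_G(s)^++p_GEF(s+S_1)$. So it solves the equation where $H_G(s)>0$. Now $H_G$ is non-increasing and $S_n\ge0$. Hence $H_G(s)\le0$ implies $F(s)=F(s+S_1)=0$, and the equation holds there too.

This proves \eqref{eq:W} and shows $\{W_G=0\}=\{H_G\le0\}$. Finally, $H_G$ is convex, and the second sum in \eqref{eq:H} is non-negative.
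\end{proof}

Formulas \eqref{eq:H} and \eqref{eq:W} give the solution in $m$ rounds, with no fixed point or free boundary left to determine. They involve one function for each subset of the gang, or $m$ functions for identical burglars.

For a single burglar we recover the optimality of the myopic rule, with
\[W_{\{i\}}(s)=E(b_i-s-S^i_{T_i-1})^+.\]
For two identical burglars, $H_{\{1,2\}}=qh$ with
\begin{equation}\label{eq:h}
h(s_1,s_2)=2b-s_1-s_2+w(s_1)+w(s_2),\qquad w(s)=pE(b-s-S^1_{T_1})^+.
\end{equation}

\subsection{Comparison with an urn problem}
Suppose that the arrest of member $i$ turns over a card of value $c_i$, and that a player may stop at any time and keep the sum of the cards turned so far. His value is
\[U_G(c)=\sup_\tau E\sum_{i\in G}c_i1_{\{T_i\le\tau\}}=\sup_\tau E\sum_{n<\tau}\sum_{i\in G_n}q_ic_i,\]
where $\tau$ runs through the stopping times that depend on the arrests only. The two expressions agree because $P(T_i\le\tau)=q_i\sum_nP(n<\tau,\,n<T_i)$.

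\begin{proposition}\label{prop:urn}
Fix the $p_i$, the means $a_i$ and a position $(G,s)$. The supremum of $W_G(s)$ over all distributions of gains with these means is $U_G(b-s)$. In particular, stopping is optimal for all of these distributions if and only if $U_G(b-s)=0$.
\end{proposition}
\begin{proof}
We have $Y_n\le\sum_{i\in G_n}q_i(b_i-s_i)$. Conditionally on all the gains, a stopping time depends on the arrests only. Hence $W_G(s)\le U_G(b-s)$.

Conversely, let $Z^i_n$ be $a_i/\eps$ with probability $\eps$ and $0$ otherwise. Let $\rho$ be the first night with a non-zero gain. For $n<\rho$ the inequality for $Y_n$ is an equality, and $\rho\to\infty$ in probability as $\eps\to0$. For any $\tau$ that depends on the arrests only, use $\min\{\tau,\rho\}$ and dominated convergence.
\end{proof}

Let $\bar U(c)$ be the value of the same game when the cards are turned one at a time in uniformly random order. For cards $\pm1$ this is the urn problem of \cite{Shepp}. If all risks are equal, then
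\begin{equation}\label{eq:shepp}
U_G(c)\le\bar U(c),\qquad \lim_{p\to1}U_G(c)=\bar U(c).
\end{equation}
To see this, break ties between the $T_i$ at random. The resulting order is uniform and independent of the order statistics of the $T_i$. Given these order statistics, the number of cards turned by time $\tau$ is a stopping time for the sequence of cards, which proves the inequality. As $p\to1$ the probability of a tie vanishes, so that any one-at-a-time strategy can be imitated in the limit.

\section{The Loss of the Myopic Rule}\label{sec:loss}
\subsection{Starting without loot}
\subsubsection{Arbitrary burglars}
\begin{proposition}\label{prop:general}
For $m$ burglars starting without loot, $J\ge2^{1-m}V$. For every $m$ the constant is best possible.
\end{proposition}
\begin{proof}
Let $\sigma_j=\inf\{n:S^j_n\ge b_j\}$. Proposition \ref{prop:geom} gives
\[P(\sigma_j<T_j)=P(S^j_{T_j-1}\ge b_j)\le\tfrac12.\]
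Let $D^j_n$ be the complement of $\{\sigma_j\le n,\ \sigma_j<T_j\}$, and let $D_n=\bigcap_jD^j_n$. On $D_n\cap\{G_n\ne\emptyset\}$, every free member has been below his level $b_j$ at all times up to $n$, so that $\tau^*>n$. Moreover, $Y_n>0$ for $n<\tau^*$, and $Y^i_n1_{D^i_n}=(Y^i_n)^+$. By \eqref{eq:doob} and independence,
\[J\ge\sum_nE(Y_n;D_n)=\sum_n\sum_iE(Y^i_n)^+\prod_{j\ne i}P(D^j_n)\ge2^{1-m}\sum_nEY_n^+\ge2^{1-m}V.\]
Sharpness is shown in Subsection \ref{ex:scales}.
\end{proof}

\subsubsection{Two identical burglars}
The next result concerns the case in which the failure of monotonicity was first observed.

\begin{proposition}\label{prop:two}
For two identical burglars starting without loot, $J\ge\frac{15}{16}V$. The constant is best possible.
\end{proposition}
\begin{proof}
Scale the gains so that $b=1$, i.e.\ $a=q/p$. Let $K$ be independent of the gains with $P(K\ge n)=p^{2n}$. Put $\xi=(S^1_K,S^2_K)$ and $R=S^1_K+S^2_K$. After the first arrest the myopic rule is optimal. Before it, the rule continues as long as the total loot is below $2$. So \eqref{eq:W} and \eqref{eq:h} give
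\begin{equation}\label{eq:VJ}
V=\frac{Eh(\xi)^+}{1+p},\qquad J=\frac{E(h(\xi);R<2)}{1+p}.
\end{equation}
The function $w$ is non-negative, non-increasing and $1$-Lipschitz, and it vanishes on $[1,\infty)$. Write
\[\omega=w(0)\le1,\qquad\lambda=E(1-R)^+>0,\qquad\pi=P(R\ge2).\]

On $\{R\ge2\}$ one coordinate of $\xi$ is at least $1$, so that $h(\xi)\le2-R+\omega$. By Proposition \ref{prop:geom} and the inequality $(\omega-x)^+\le\omega(1-x)^+$ for $x\ge0$,
\[E(h(\xi)^+;R\ge2)\le\pi E(\omega-R)^+\le\pi\omega\lambda.\]
On $\{R<2\}$ we have $h(\xi)>0$, and $h(\xi)\ge2(1-R)+2\omega$ by the Lipschitz property. Hence
\[E(h(\xi);R<2)\ge2\lambda+2\omega P(R<1)\ge2\lambda(1+\omega).\]
Together these estimates yield
\begin{equation}\label{eq:ratio}
\frac{V-J}{J}\le\frac{\pi\omega}{2(1+\omega)}.
\end{equation}

We need two bounds for $\pi$. First, $ER=2p/(1+p)\le1$, so $\pi\le1/3$ by Proposition \ref{prop:geom}. Second, $R$ is a sum of $2K$ gains, and $2K$ is stochastically smaller than $T_1$. Therefore
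\[1-\pi\ge P(R<1)\ge P(S^1_{T_1}<1)\ge\omega.\]
If $\omega\le2/3$, the first bound shows that \eqref{eq:ratio} is at most $\frac13\cdot\frac15$. If $\omega\ge2/3$, the second gives $\pi\omega\le\omega(1-\omega)\le2/9$, while $2(1+\omega)\ge10/3$. In both cases $V-J\le J/15$. Sharpness is shown in Subsection \ref{ex:pair}.
\end{proof}

\subsection{Starting from an arbitrary position}
\subsubsection{Given risks}
For any given risks, the worst case already occurs with two free members.

\begin{proposition}\label{prop:risks}
Let $m\ge2$ and fix $p_1,\dots,p_m$. The supremum of $V/J$ over all distributions of gains and all positions with $G\ne\emptyset$ is $1+\gamma$, where
\[\gamma=\max_{i\ne j}\frac{p_i\,q_j^2}{q_i(1-p_ip_j)}.\]
For equal risks $\gamma=p/(1+p)$. In that case $J\ge\frac23V$, and $\frac23$ is the best constant valid for all $p$.
\end{proposition}
\begin{proof}
By \eqref{eq:loss}, the upper bound follows once we show that $W_G(s)\le\gamma\sum_js_j$ whenever the numbers $y_i=q_i(b_i-s_i)$ satisfy $\sum_{i\in G}y_i\le0$.

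Put $t_{ij}=y_i^+y_j^-/\sum_ly_l^-$, with $0/0=0$. Then
\[t_{ii}=0,\qquad\sum_jt_{ij}=y_i^+,\qquad\sum_it_{ij}\le y_j^-\le q_js_j.\]
Consequently
\[Y_n\le\sum_{i\in G_n}y_i\le\sum_{i,j}t_{ij}\big(1_{\{T_i>n\}}-1_{\{T_j>n\}}\big)\le\sum_{i,j}t_{ij}1_{\{T_j\le n<T_i\}}.\]
For $i\ne j$,
\begin{equation}\label{eq:pair}
\sum_{n\ge0}P(T_j\le n<T_i)=\frac1{q_i}-\frac1{1-p_ip_j}=\frac{p_iq_j}{q_i(1-p_ip_j)}\le\frac\gamma{q_j}.
\end{equation}
Summing over $i$ and $j$ proves the claim.

Now let $(i,j)$ attain the maximum. Take $G=\{i,j\}$ and, for small $\eta>0$,
\[b_i=1/q_i,\quad s_i=0,\qquad b_j=\eta,\quad s_j=\eta+1/q_j.\]
Then $Y_0=0$, so $J=\eta+1/q_j$. In the urn problem the rule $\tau=T_i$ earns the sum in \eqref{eq:pair}, which equals $\gamma/q_j$. Apply Proposition \ref{prop:urn} and let $\eta\to0$.
\end{proof}

\subsubsection{Equal risks and equal mean gains}
Here the myopic rule stops when $k$ free members hold a total of at least $kb$. The optimal rule also looks at how this total is shared, and we can say exactly how much this matters.

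\begin{proposition}\label{prop:equal}
Assume $p_i=p$ and $a_i=a$ for all $i$. Let $|G|=k\ge1$ and $x=\sum_{i\in G}s_i\ge b$.
\begin{enumerate}[(i)]
\item We have
\begin{equation}\label{eq:envelope}
W_G(s)\le\frac1k\sum_{l=1}^{k-1}\big((2l+1)b-x\big)^+.
\end{equation}
For given $k$, $b$ and $x$, the right-hand side is the supremum of $W_G(s)$ over $p$, the gains and the division of $x$.
\item Continuing is optimal if $x<kb$, and stopping is optimal if $x\ge(2k-1)b$. The second threshold cannot be lowered.
\item From every position, $J\ge\frac45V$. For every $m\ge2$ the constant is best possible, even for identical burglars.
\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition \ref{prop:urn} and \eqref{eq:shepp}, the supremum in (i) is the maximum of $\bar U(b-s)$ over the simplex $\sum_is_i=x$. This function is convex and symmetric in $s$, so its maximum is attained at $s=(x,0,\dots,0)$. The urn then holds $k-1$ cards of value $b$ and one card of value $b-x\le0$.

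Let $u_l$ be the value of an urn with this bad card and $l$ good ones, so that $u_0=0$. If the bad card is drawn, the player goes on to collect all the good ones. Hence
\[(l+1)u_l=\big(l(b+u_{l-1})+(b-x+lb)\big)^+=\big(lu_{l-1}+(2l+1)b-x\big)^+.\]
Since $(2l+1)b-x$ increases with $l$, induction gives $ku_{k-1}=\sum_{l=1}^{k-1}((2l+1)b-x)^+$. This proves (i).

The bound \eqref{eq:envelope} vanishes exactly for $x\ge(2k-1)b$, while $Y_0>0$ for $x<kb$. This gives (ii).

For $x\ge kb$, the bound \eqref{eq:envelope} is at most
\[\frac bk\big((k-1)+(k-3)^++\cdots\big)=\frac bk\Big\lfloor\frac{k^2}4\Big\rfloor\le\frac x4,\]
with equality if $k$ is even and $x=kb$. So $W_{\tau^*}\le X_{\tau^*}/4$, and \eqref{eq:loss} gives $V\le\frac54J$. In the case of equality we have $J=x$, and the gains used in Proposition \ref{prop:urn} are the same for all members. This proves (iii).
\end{proof}

\begin{remark}
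For identical burglars starting without loot, the best constant valid for all $m$ lies in $[4/5,15/16]$ by Propositions \ref{prop:two} and \ref{prop:equal}. We do not know whether it is $15/16$.
\end{remark}

\section{Large Gangs}\label{sec:large}
We now fix $p$ and the law of the gain $Z$, and let $m$ identical burglars start without loot. The value grows linearly in $m$. The loss $L_m=V-J$ is not divided by $m$, and yet it often tends to zero. Whether it does is decided by the chance that a single rich member makes the myopic rule stop early.

\begin{proposition}\label{prop:large}
\begin{enumerate}[(i)]
\item If $p<2/3$, or if $Ee^{tZ}<\infty$ for some $t>0$, then $L_m=O(e^{-cm})$ for some $c>0$.
\item Let $p>2/3$. Then $L_m\to0$ if and only if $x^2P(Z>x)\to0$ as $x\to\infty$.
\item Let $p>2/3$ and let $P(Z>x)$ be regularly varying with index $-\alpha$, $\alpha>1$. Then $L_m$ is of exact order $m^2P(Z>m)$.
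\end{enumerate}
\end{proposition}
\begin{proof}
Scale so that $a=1$. Then $b=p/q$, and $p>2/3$ means $b>2$. We have $Y_n=q\sum_i\zeta^i_n$, where the variables $\zeta^i_n=(b-S^i_n)1_{\{T_i>n\}}$, $i=1,\dots,m$, are i.i.d., are at most $b$, and have mean $p^n(b-n)$. Constants below do not depend on $m$.

\emph{Upper bound.} Fix an integer $N>2b$ and let $\Lambda=\{X_N<2b|G_N|\}$. Outside $\Lambda$ we have $\tau^*\le N$, and $W_N=0$ by Proposition \ref{prop:equal}(ii). Iterating \eqref{eq:bellman} from $\tau^*$ to $N$, and using \eqref{eq:loss} and $W_n\le mb$, we obtain
\[L_m\le\sum_{n<N}E(Y_n^+;\tau^*<n)+mbP(\Lambda).\]
By Chernoff's bound, a sum of $m$ i.i.d.\ variables that are bounded above and have negative mean is positive with exponentially small probability. This applies to $\Lambda$, and to $\{Y_n>0\}$ for $b<n<N$. For $n\le b$ we use $Y_n\le mb$ and $\tau^*\ge1$. It follows that
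\begin{equation}\label{eq:upper}
L_m\le Cm\sum_{1\le l\le b-1}P(Y_l\le0)+Ce^{-cm}.
\end{equation}
The sum is empty if $b<2$. For $l\le b-1$ we have $E\zeta^1_l>0$, so the terms of the sum are exponentially small if $Z$ has an exponential moment. This proves (i).

Suppose next that $EZ^\kappa<\infty$ for some $\kappa\in(1,2]$. We use the truncation method of Fuk and Nagaev, see \cite{Nag}. Fix $l\le b-1$ and $\eps>0$, and put
\[\mu=E\zeta^1_l>0,\qquad\chi=\min\{-\zeta^1_l,\eps m\},\qquad t=\frac{(\kappa-1)\log m}{2\eps m}.\]
Since $e^u\le1+u+|u|^\kappa e^{u^+}$ for all real $u$, we get for large $m$
\[Ee^{t\chi}\le1-t\mu+t^\kappa m^{(\kappa-1)/2}E|\zeta^1_l|^\kappa\le1-t\mu/2.\]
Therefore
\[P(Y_l\le0)\le mP(S^1_l>\eps m)+e^{-mt\mu/2}\le mlP(Z>\eps m/l)+m^{-(\kappa-1)\mu/(4\eps)}.\]
Inserting this in \eqref{eq:upper}, we find for every $r>0$ some $\eps'>0$ with
\begin{equation}\label{eq:upper2}
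L_m=O\big(m^2P(Z>\eps'm)+m^{-r}\big).
\end{equation}

\emph{Lower bound.} Let $b>2$, and now put $\mu=p(b-1)$, $\beta=qp(\mu-p)>0$ and $\eps=\beta/12$. Write $c_1=\mu+\beta/4$ and $c_2=\mu+\beta/2$. Let $F_i$ be the event that $T_i>1$, $Z^i_1\in[c_1m,c_2m]$, and
\[\Big|\sum_{j\ne i}\zeta^j_1-\mu m\Big|\le\eps m,\qquad\Big|\sum_{j\ne i}1_{\{T_j>1\}}-pm\Big|\le\eps m,\qquad\max_{j\ne i}Z^j_1\le\mu m.\]
The $F_i$ are disjoint. The three displayed conditions are independent of member $i$, and their probability tends to one because $Z$ is integrable. On $F_i$, for large $m$,
\[-q(\beta/2+\eps)m\le Y_1<0,\]
so that $\tau^*=1$. Instead of stopping, let the gang work a second night, and a third one exactly if member $i$ is caught in the second. This shows that on $F_i$
\[W_1\ge Y_1+q^2p\sum_{j\in G_1\setminus\{i\}}(b-Z^j_1-1)\ge Y_1+q(\beta-2\eps)m\ge\frac{q\beta m}4.\]
By \eqref{eq:loss} there is $c>0$ such that, for large $m$,
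\begin{equation}\label{eq:lower}
L_m\ge c\,m^2P(c_1m\le Z\le c_2m).
\end{equation}

If $P(Z>x)=o(x^{-2})$, then $EZ^{3/2}<\infty$, and \eqref{eq:upper2} gives $L_m\to0$. Conversely, suppose that $L_m\to0$. For large $x$, cover $(x,\infty)$ by intervals $[c_1m,c_2m]$, with $m$ starting at order $x$ and growing geometrically. Then \eqref{eq:lower} gives $P(Z>x)=o(x^{-2})$. This proves (ii). Finally, (iii) follows from \eqref{eq:lower} and from \eqref{eq:upper2} with $r>\alpha$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Two burglars with exponential gains}
Let both burglars have escape probability $p$ and exponential gains with mean $a$. A single burglar with loot $s<b$ needs $1+N$ nights to pass $b$, where $N$ is Poisson with mean $(b-s)/a$. The overshoot is independent of $N$ and has mean $a$. Since $p(b+a)=b$, his value is $be^{-p(1-s/b)}$, and so
\[w(s)=be^{-p(1-s/b)}-s-q(b-s),\qquad 0\le s\le b.\]
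Suppose that both burglars are free and hold $s_1\le s_2$. By Proposition \ref{prop:sol} and \eqref{eq:h}, they should stop if $s_1\ge b$, or if $s_1<b$ and
\[s_2\ge(1+p)(b-s_1)+b\,e^{-p(1-s_1/b)}.\]
Otherwise they should continue. This curve is tangent to the myopic line $s_2=2b-s_1$ at $(b,b)$ and lies above it for $s_1<b$.

\subsection{The extremal pair}\label{ex:pair}
Take two identical burglars with $b=1$, whose gain is $2$ with probability $q/(2p)$ and $0$ otherwise. Let $p\to1$. In the notation of the proof of Proposition \ref{prop:two},
\[\omega\to\tfrac23,\qquad P(R=0)\to\tfrac23,\qquad P(R=2)\to\tfrac29.\]
Here $h(\xi)=2+2\omega$ on $\{R=0\}$, $h(\xi)=\omega$ on $\{R=2\}$, and $h(\xi)<0$ on $\{R\ge4\}$. So \eqref{eq:VJ} gives $J\to10/9$ and $V-J\to2/27$, whence $J/V\to15/16$.

\subsection{A gang with separated time scales}\label{ex:scales}
Let $m\ge2$ and $q_j=\eta^{3j}$, where $0<\eta<1/m$. For $j<m$, let $Z^j_n$ be $1+\eta$ with probability $q_j/(p_j(1+\eta))$ and $0$ otherwise, so that $b_j=1$. Burglar $m$ has constant gains, chosen so that $b_m=1/\eta$. His value when working alone is
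\[v=\max_nna_mp_m^n\sim\frac1{e\eta}\qquad(\eta\to0),\]
and $V\ge v$. We show that each of the other burglars makes the gang stop too early with probability about $1/2$.

For $j<m$ let $\sigma_j$ be the night of the first non-zero gain of burglar $j$. The events $\{\sigma_j<T_j\}$ are independent and have probability $1/(2+\eta)$. Put $N=\lceil\eta^{2-3m}\rceil$, and let $\Gamma$ be the event that
\[\max_{l<j}T_l\le\sigma_j<T_j\le N\quad\mbox{for some }j<m,\]
with $\max\emptyset=0$. Both $\sigma_j$ and $T_j$ are geometric with mean of order $\eta^{-3j}$. So, with probability tending to one, $T_l\le\sigma_j$ for all $l<j<m$ and $T_j\le N$ for all $j<m$. Thus $P(\Gamma^c)\to2^{1-m}$.

On $\Gamma$, with $j$ as in its definition, the members $l<j$ have been caught by night $\sigma_j$, and
\[Y_{\sigma_j}\le-\eta q_j+\sum_{l>j}q_lb_l\le-\eta^{3j+1}+m\eta^{3j+2}<0.\]
Hence $\tau^*\le N$ on $\Gamma$, and burglar $m$ then holds at most $Na_m$. The event $\Gamma$ depends only on the first $m-1$ members. Conditionally on these, $\tau^*$ is a stopping time for burglar $m$, so that his expected payoff is at most $v$. Each of the others contributes at most $b_j=1$. Altogether
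\[J\le(m-1)+Na_m+P(\Gamma^c)\,v.\]
As $Na_m\to0$ and $v\to\infty$, we obtain $\limsup_{\eta\to0}J/V\le2^{1-m}$.

\end{document}
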